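# Exact Unlearning for Deep ReLU Networks under Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block, Mokhtari, and Shakkottai define unlearning under overparameterization as recovering the simplest interpolator of the retained data from an arbitrary interpolator of all the data. They solve this problem for linear models and linear networks. We solve it for deep nonlinear networks, when the retained inputs are Gaussian and labeled by a random ReLU network of constant depth and polynomial width. The forget set is arbitrary, and the original network may have any width and any training history. If its norm is at most $\sqrt n/\mathrm{poly}(m)$, for $n$ retained samples in dimension $m$, a polynomial-time algorithm recovers one fixed minimum-complexity interpolator of the retained data. The exponent $1/2$ is a threshold: an algorithm that tolerates norm $\sqrt n\log m$ can also train from scratch. The main ingredient is a noise-tolerant algorithm that extracts all weights of a random deep ReLU network from nonadaptive queries.

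## 1 Introduction

Deletion requests and the discovery of poisoned data both require removing samples from a trained model. *Machine unlearning* starts from a model $\theta^*$ trained on $\mathcal D=\mathcal D_r\sqcup\mathcal D_f$. It seeks a model that depends only on the retain set $\mathcal D_r$, at a lower cost than training again.

In the *overparameterized* regime, $\theta^*$ already minimizes the loss on $\mathcal D_r$, so the loss cannot specify the target. Block, Mokhtari, and Shakkottai [BMS25] take the target to be the interpolator of $\mathcal D_r$ with the least complexity. They reach it exactly when the predictor is linear in its input. For two-layer nonlinear networks they obtain an interpolator with at most $|\mathcal D_r|$ neurons, selected from those of $\theta^*$. That network need not be minimal, and it can depend on the forget set $\mathcal D_f$. They leave deep networks open.

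Their approach rests on the premise that *having one interpolator makes it easier to find the simplest one*. We study this premise for deep networks in a teacher–student model where no efficient training algorithm is known.

**Theoretical Contributions.** We prove that every interpolator of norm at most $\sqrt n/\mathrm{poly}(m)$ can be converted in polynomial time into the same minimum-complexity interpolator of $\mathcal D_r$ (Theorem 2). Nothing is assumed about the forget set or the training algorithm. Conversely, interpolators of norm $\sqrt n\log m$ can be built directly from the data, so unlearning from them is as hard as retraining (Theorem 3).

**Algorithmic Contributions.** We recover a random deep ReLU network from queries to any function that approximates it on average (Theorem 1). To our knowledge, this is the first proven polynomial-time extraction guarantee for random ReLU networks of every constant depth, even with exact queries. The algorithm reads weights at places where four neurons change state together. The main probabilistic step shows that every four neurons do so on a set of inverse-polynomial measure (Lemma 1).

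**Related work.** Many unlearning guarantees require convexity [GGHM20, SAKS21] or control of the training procedure [B+21]. Noisy fine-tuning certifies removal for general networks [K+25], and gradient ascent approximately restores the optimality conditions of two-layer networks on high-dimensional data [MYV25]. Neither computes a globally simplest interpolator. Using a trained model as a query oracle, in order to avoid learning from samples, is an idea from distillation [Boi24] and backdoor mitigation [GSVV25].

Provable extraction is known for one hidden layer [CKM21], including under uniformly small noise [Liu25], and for two hidden layers under general-position assumptions [DG23]. For deeper networks, [RK20] read weights from the bending of activation boundaries, and [CJM20, CM+24] match partial weight signatures from gradient jumps. We use both ideas. Those procedures need precise answers at adaptively chosen points, and their efficiency rests on heuristic assumptions. Our oracle can be arbitrarily wrong on a small set. From samples alone, the best guarantee we know for random deep ReLU networks reaches error $\epsilon$ in time $m^{\mathrm{poly}(1/\epsilon)}$ [DSV23].

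## 2 Unlearning in Deep Overparameterized Networks

### 2.1 The Unlearning Solution

Let $\sigma(t)=\max\{t,0\}$. A network is a scalar function $f(\theta,x)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x))$ on $\mathbb R^m$, of any depth $D$ and any widths. We define its norm and its complexity as

$$B(\theta)=\prod_{j=1}^D\|W_j\|_F,\qquad R(\theta)=\#\{\text{weights of }\theta\text{ outside }\{0,1,-1\}\}.$$

At a fixed depth, minimizing $B$ is equivalent to minimizing the parameter norm, after rescaling the layers. One incoming weight of each neuron can be rescaled to $\pm1$, so $R$ counts real degrees of freedom. It extends the width measure of [BMS25] to networks of different depths. The exact unlearning problem is

$$\theta_r^*\in\operatorname*{argmin}_\theta R(\theta)\quad\text{s.t.}\quad f(\theta,x)=y\quad\forall(x,y)\in\mathcal D_r,\tag{1}$$

where the minimum is over all depths and widths. The choice among tied minimizers could itself leak information. We therefore require the *same* minimizer for every original model and every forget set.

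### 2.2 Data Model

Fix constants $L\ge2$ and $K\ge1$, and let $m^{1/K}\le h\le m^K$. The *teacher* has $L$ hidden layers of width $h$:

$$a_0=x,\qquad z_\ell=A_\ell a_{\ell-1},\qquad a_\ell=\sigma(z_\ell),\qquad f^\circ(x)=c^\top a_L.$$

Its weights are independent centered Gaussians, with variance $1/m$ in $A_1$ and $2/h$ elsewhere. The retain set consists of $n$ pairs $(x_i,f^\circ(x_i))$ with independent $x_i\sim\mathcal N(0,I_m)$. The forget set and the original model may depend arbitrarily on the teacher and on $\mathcal D_r$.

A *unit* is a neuron or an input coordinate, and the input coordinates form layer $0$. We write $z_v$ and $a_v$ for the pre-activation and output of neuron $v$.

To remove symmetries, process the layers $\ell=1,\dots,L$ in order. Rescale each neuron by a positive factor so that the first entry of its row is $\pm1$, compensating in its outgoing weights. Then sort the layer by the ratio of the second entry to the first. We call the result the *canonical teacher* $\theta^\circ$. In this form, set

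$$s_\ell=A_\ell e_1\in\{\pm1\}^h,\qquad \tilde A_\ell=\operatorname{diag}(s_\ell)A_\ell,\qquad \tilde z_v=s_vz_v.$$

The remaining $p=h(m-1)+(L-1)h(h-1)+h$ weights are *free*, and $\nabla_\theta$ denotes the gradient in these weights.

## 3 Proposed Framework

The original model may share no neurons with the teacher, so we use only its values. We read approximate weights from these values. We then remove the remaining error, which may depend on $\mathcal D_f$, with the linearized interpolation constraints of [BMS25].

### 3.1 Reading Weights from Gradient Jumps

A *pattern* $P$ specifies which neurons are active. For $q=f^\circ$ or $q=z_v$, let $q^P$ be the linear function obtained by freezing the gates at $P$. Write $\nabla q^P$ for its input gradient and $\partial_uq^P$ for its derivative with respect to the output of unit $u$.

Suppose $P$ and $P'$ differ only at neuron $u$, and correspond to $\tilde z_u<0$ and $\tilde z_u>0$ respectively. For either value of $s_u$, the chain rule gives

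$$\nabla q^{P'}-\nabla q^P=(\partial_uq^P)\,\nabla\tilde z_u^P.\tag{2}$$

With $q=f^\circ$, the jump across the boundary of a neuron $v$ reveals $\nabla z_v$ up to scale. With $q=z_v$, the change in that jump across an earlier boundary $u$ reveals $\partial_uz_v$ on the same scale.

Thus, where the boundary of $v$ meets three boundaries of the preceding layer, we learn two ratios of its incoming weights. One serves as a *fingerprint* that identifies $v$, and the other supplies a new weight. This local measurement does not require the width to be smaller than the input dimension. The signs are recovered from the identity

$$s_w\mathbf 1\{z_w>0\}=\tfrac12(s_w+\operatorname{sign}\tilde z_w).\tag{3}$$

### 3.2 The Algorithm

A *cluster* has a center $x$ and $m$ points $(x+\tau\xi_i)/\sqrt{1+\tau^2}$, where $x,\xi_1,\dots,\xi_m$ are independent standard Gaussians. A neuron *switches* in a cluster if it takes both states on these points. For $r\in\{1,4\}$, the *pool* $\mathcal P_r$ consists of $\lceil m^{C_0+1}\tau^{-r}\rceil$ independent clusters, with $C_0$ from Lemma 1.

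The parameters $\tau,t,\omega,\mu$ are inverse polynomials in $m$, fixed in Appendix C. Equality is tested up to tolerance $\omega$. Choices among clusters or points follow a fixed order. If a step cannot be completed, the run returns zero.

**Algorithm 1 (Read-and-Refine).** *Input:* $L$, $h$, query access to $g=f(\theta^*,\cdot)$, and the first $n'=\mathrm{poly}(m)$ retained samples.

1. **Query.** Draw both pools. Estimate the input gradient at every pool point by forward differences of $g$ with step $t$.

2. **First layer.** For each cluster of $\mathcal P_1$ showing two different gradients, let $N$ be their difference and call $N_2/N_1$ its fingerprint. Keep the fingerprints that occur in at least two clusters, and sort them. The corresponding vectors $N/N_1$ are the rows of $\tilde A_1$.

3. **Middle layers.** For $\ell=1,\dots,L-1$, the matrices $A_1,\dots,A_{\ell-1},\tilde A_\ell$ are known. Let $u_1,u_2$ be the first two neurons of layer $\ell$, and $u_0$ the first unit of layer $\ell-1$. Let $u$ range over the other neurons of layer $\ell$, and also over $u_0$ if $\ell\ge2$. Put $U=\{u_1,u_2,u\}$.

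   a. Consider the clusters of $\mathcal P_4$ whose switching neurons in layers $1,\dots,\ell$ are exactly $U$. Let $G_\emptyset$ be the points where all three $\tilde z_w$, $w\in U$, are negative. Let $G_w$ be the points where only $\tilde z_w$ is positive among these three. Use a cluster only if each of the four groups shows two different gradients.

   b. Let $N^\emptyset$ and $N^w$ be the gradient differences within the groups, with signs chosen so that $\langle N^w,N^\emptyset\rangle>0$. Evaluating $\nabla\tilde z_w$ on $G_\emptyset$, compute
   $$\kappa_w=\langle N^w-N^\emptyset,\nabla\tilde z_w\rangle/\|\nabla\tilde z_w\|^2,\qquad w\in U.$$

   c. The fingerprint is $\kappa_{u_2}/\kappa_{u_1}$. Keep and sort the fingerprints that occur in at least two clusters. They index the neurons $v$ of layer $\ell+1$. For $w\in U$ in layer $\ell$, set $(\tilde A_{\ell+1})_{vw}=\kappa_w/\kappa_{u_1}$.

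   d. For each $v$, take a kept cluster with $u=u_0$ and put $k_v=\kappa_{u_0}/\kappa_{u_1}$. If $\ell=1$, instead take any kept cluster of $v$ and put $k_v=N^\emptyset_1/\kappa_{u_1}$. With signs evaluated on that cluster's group $G_\emptyset$, solve
   $$k_v=\tfrac12\sum_{w\in\text{layer }\ell}(\tilde A_{\ell+1})_{vw}(s_w+\operatorname{sign}\tilde z_w)\tag{4}$$
   over all $v$ for $s_\ell$, and round to $\pm1$.

4. **Last layer.** For each neuron $u$ in layers $L-1$ and $L$, take a cluster of $\mathcal P_1$ in which $u$ switches, and compute $\partial_uf^\circ$ from (2). In layer $L$ this is $c_u$. Using all $u$ in layer $L-1$, solve
   $$\partial_uf^\circ=\tfrac12\sum_{w\in\text{layer }L}c_w(\tilde A_L)_{wu}(s_w+\operatorname{sign}\tilde z_w)\tag{5}$$
   for $s_L$, and round. Call the assembled weights $\hat\theta$.

5. **Refine.** Let $I$ index the supplied samples with $\|x_i\|\le2\sqrt m$ whose pre-activations under $\hat\theta$ all have magnitude at least $\mu$. Starting from $\hat\theta$, repeat
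   $$\theta\leftarrow\theta+\operatorname*{argmin}_{\Delta\in\mathbb R^p}\sum_{i\in I}\big(f(\theta,x_i)+\nabla_\theta f(\theta,x_i)^\top\Delta-y_i\big)^2.\tag{6}$$

For $b$ bits of precision, we run Steps 1–4 independently $O(b)$ times, take the coordinatewise median as $\hat\theta$, and apply (6) $O(\log b)$ times.

## 4 Theoretical Guarantees

Throughout, $m\to\infty$, and constants depend only on $L$ and $K$ unless stated otherwise. Running time counts arithmetic operations and evaluations of the original model. The proofs are in Appendix C.

### 4.1 Recovering the Weights

Step 3 needs any four activation boundaries to meet. In deep layers this is delicate, since some neurons have the same state on all but a polynomially small fraction of inputs.

**Lemma 1.** *There is a constant $C_0$ with the following property. For every fixed $a>0$ and $\tau=m^{-a}$, with probability $1-O(1/m)$ over the teacher, every set $V$ of at most four neurons satisfies*
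$$\Pr_{x\sim\mathcal N(0,I)}\big[\,|z_v(x)|\le\tau\ \ \forall v\in V\,\big]\ge m^{-C_0}\tau^{|V|}.$$
*Here $z_v$ is taken before canonical rescaling.*

The constant $C_0$ does not depend on $a$. This lets us choose a pool that contains every four-fold intersection and no five-fold one.

**Theorem 1.** *There is a constant $C_1$ such that, with probability $1-o(1)$ over the teacher, the following holds for every measurable $g$ with*
$$\eta:=\mathbb E_{x\sim\mathcal N(0,I)}\min\{|g(x)-f^\circ(x)|,1\}\le m^{-2C_1}.$$
*Steps 1–4 query $g$ nonadaptively, take $\mathrm{poly}(m)$ time, and with probability $1-o(1)$ return $\hat\theta$ satisfying $\|\hat\theta-\theta^\circ\|\le m^{C_1}\sqrt\eta$.*

Taking $g=f^\circ$ gives exact extraction.

### 4.2 Exact Unlearning

The error $\hat\theta-\theta^\circ$ is small, but it could still encode the forget set. Step 5 removes it because the model gradients are well conditioned.

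**Lemma 2.** *There is a constant $C_2$ such that, with probability $1-o(1)$ over the teacher,*
$$\mathbb E_x\big[\nabla_\theta f(\theta^\circ,x)\nabla_\theta f(\theta^\circ,x)^\top\big]\succeq m^{-C_2}I_p.$$

**Theorem 2.** *There is a constant $C$ such that, for $n\ge m^C$, the following hold with probability $1-o(1)$ over the teacher and $\mathcal D_r$.*

*(i) The network $\theta^\circ$ solves the exact unlearning problem (1). It also has minimum width among interpolators with $L$ hidden layers.*

*(ii) Let $\mathcal D_f$ be any forget set. Let $\theta^*$ be any network of depth at most $m$ and arbitrary width that interpolates $\mathcal D$ and satisfies*
$$B(\theta^*)\le\sqrt n/m^C.\tag{7}$$
*For every $b\ge2$, with probability at least $1-2^{-b}$, Algorithm 1 returns weights within $2^{-b}$ of $\theta^\circ$. It takes $\mathrm{poly}(m,b)$ time and reads at most $m^C$ retained samples.*

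Every interpolator of $\mathcal D_r$ allowed in (ii) leads to the same limit, so that limit is determined by $\mathcal D_r$ alone. For a finite-precision release, round the free weights on a uniformly shifted grid of mesh $2^{-b/2}$. The result equals the rounding of $\theta^\circ$ except with probability $O(p2^{-b/2})$.

### 4.3 The Norm Threshold

**Theorem 3.** *Fix $K'$, and let $x_1,\dots,x_n$ be independent standard Gaussians with $n\le m^{K'}$. With probability $1-o(1)$, a polynomial-time procedure fits every $y\in\mathbb R^n$ by a two-layer network with $B=O_{K'}(\|y\|)$.*

*Consequently, any polynomial-time algorithm that recovers $\theta^\circ$ from $\mathcal D_r$ and an arbitrary interpolator with $B\le\sqrt n\log m$ gives a polynomial-time algorithm that recovers $\theta^\circ$ from $\mathcal D_r$ alone.*

Fix $\epsilon>0$ and let $n$ be a sufficiently large polynomial in $m$. Then unlearning takes polynomial time at norm $n^{1/2-\epsilon}$, and is as hard as retraining at norm $n^{1/2+\epsilon}$. The first regime includes models that memorize large forget sets.

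**Corollary 1.** *There is a constant $C'$ with the following property. Let $m^{C'}\le n\le m^{K'}$ and $|\mathcal D_f|\le n/m^{C'}$. Suppose the forget inputs are fresh standard Gaussians, with arbitrary labels in $[-m,m]$. With probability $1-o(1)$, condition (7) holds for every interpolator of $\mathcal D$ whose norm is within a factor $m$ of the least possible with $L$ hidden layers of unrestricted width.*

## 5 Conclusion

For data from a random deep ReLU network, any interpolator below the norm threshold leads efficiently to one fixed minimum-complexity interpolator of the retain set. Just above the threshold, an interpolator can be useless as a starting point.

The analysis assumes Gaussian inputs and noiseless retained labels. Its polynomial exponents are large and grow with depth, so we do not claim a practical method. Theorem 3 is a reduction: whether retraining in this model requires super-polynomial time remains open.

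# Appendix

## A General Notation

A quantity is *negligible* if it decays faster than every power of $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By Markov's inequality, an event that holds w.o.p. jointly over weights and inputs also holds w.o.p. over the inputs, for all but a negligible fraction of weights. Set $\varepsilon=\min\{m,h\}^{-1/4}$.

Besides standard concentration inequalities, we use three published results.

- **[CW01]** A nonzero polynomial $q$ of degree $k\ge1$ in independent standard Gaussians satisfies $\Pr[|q|\le u\|q\|_{L^2}]=O(ku^{1/k})$.
- **[Ede88]** An $h\times h$ standard Gaussian matrix has least singular value below $u/\sqrt h$ with probability $O(u)$.
- **[GRS18, Theorem 1]** ReLU networks of depth $D$, arbitrary width, and norm at most $B$ have empirical Rademacher complexity at most $\frac Bn(\sqrt{2D\log2}+1)(\sum_i\|x_i\|^2)^{1/2}$.

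Appendices B, C.1, and C.2 use the teacher's original Gaussian scaling.

## B Properties of Random Networks

Put $\phi_0(x)=x/\sqrt m$ and $\phi_\ell(x)=\sqrt{2/h}\,a_\ell(x)$. A neuron in layer $\ell+1$ has $z_v=\langle g_v,\phi_\ell\rangle$, where $g_v$ is a standard Gaussian vector independent of the earlier layers.

**Lemma 3.** *Let $x,x'$ be independent standard Gaussians. Over $x$, $x'$, and the teacher, the following hold.*

*(a) There are constants $\rho_\ell\in[0,1)$ such that, w.o.p., $\|\phi_\ell(x)\|^2=1+O(\varepsilon)$ and $\langle\phi_\ell(x),\phi_\ell(x')\rangle=\rho_\ell+O(\varepsilon)$ for all $\ell$.*

*(b) For any set $V$ of neurons and any $u>0$, the probability that $|z_v(x)|\le u$ for all $v\in V$ is at most $(2u)^{|V|}$ plus a negligible term.*

*(c) Let $P$ be the pattern at $x$. W.o.p., $\langle\nabla z_u^P,\nabla z_v^P\rangle=\mathbf 1\{u=v\}+O(\varepsilon)$ for all neurons $u,v$. Moreover, $\|\nabla z_v^{P'}-\nabla z_v^P\|=O(\varepsilon)$ whenever $P'$ differs from $P$ in at most four neurons.*

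*Proof.* (a) This is the usual kernel recursion [DFS16]. Take $\rho_0=0$ and $\rho_{\ell+1}=2\mathbb E[\sigma(Z)\sigma(Z')]$, where $Z,Z'$ are standard Gaussians with correlation $\rho_\ell$. The Cauchy–Schwarz inequality is strict here, so $\rho_{\ell+1}<1$. Given layer $\ell$, each inner product in the next layer is an average of $h$ independent subexponential variables. Its mean is a locally Lipschitz function of the current Gram matrix. Bernstein's inequality and induction give the claim.

(b) Reveal the layers in order. As long as $\|\phi_\ell\|\ge1/2$, the next pre-activations are conditionally independent with densities at most $1$. By (a), this norm condition holds w.o.p.

(c) We use the sign symmetrization of [HN20]. Draw matrices $\bar A_\ell$ with the teacher's law, and independent diagonal matrices $\bar D_\ell$ with fair $0/1$ entries. Define
$$\bar z_1=\bar A_1x,\qquad \bar z_\ell=\bar A_\ell\bar D_{\ell-1}\bar z_{\ell-1},\qquad S_\ell=(2\bar D_\ell-I)\operatorname{diag}(\operatorname{sign}\bar z_\ell),$$
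with $\operatorname{sign}0=1$ and $S_0=I$. Given $x$, all the $\bar A_j$, and the earlier gates, $S_\ell$ is a uniform diagonal sign matrix. Hence the matrices $A_\ell=S_\ell\bar A_\ell S_{\ell-1}$ have the teacher's law and are independent of $x$. W.o.p. no $\bar D_\ell$ vanishes, and then their gates at $x$ are the $\bar D_\ell$. Up to signs, we may therefore compute derivatives with gates that are independent of the weights.

The gradient of $z_v$ is obtained from $e_v$ by applying the maps $\bar D_{\ell-1}\bar A_\ell^\top$ in turn, and finally $\bar A_1^\top$. Each map is independent of the vectors it acts on. By Bernstein's inequality, it preserves their inner products up to $O(\varepsilon)$ w.o.p. For a neuron $u$ in an earlier layer, $\partial_uz_v^P$ is conditionally a centered Gaussian of variance $O(1/h)$, so it is $O(\varepsilon)$ w.o.p. The backward vector of $v$ is thus nearly orthogonal to $e_u$ when it reaches the layer of $u$. Vectors starting in the same layer are orthogonal initially. This proves the first claim.

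For the second, regard each changed gate as a signal injected into the network frozen at $P$. This gives
$$\nabla z_v^{P'}-\nabla z_v^P=\sum_u(P'_u-P_u)\,(\partial_uz_v^P)\,\nabla z_u^{P'}.$$
There are at most four terms, each with coefficient $O(\varepsilon)$. Induction over the layers finishes the proof. ∎

## C Proofs

### C.1 Proof of Lemma 1

We first treat one neuron.

**Claim.** *Fix $\rho\in[0,1)$ and $D>0$. Suppose independent draws $\phi,\phi'$ from a distribution $\nu$ satisfy $\|\phi\|^2=1+O(\varepsilon)$ and $\langle\phi,\phi'\rangle=\rho+O(\varepsilon)$ w.o.p. Then, with probability $1-O(m^{-D})$ over a standard Gaussian vector $g$,*
$$\nu\big(|\langle g,\phi\rangle|\le\tau\big)\ge m^{-C(\rho,D)}\tau.$$

*Removing the common component.* Discard a negligible part of $\nu$ so that every remaining $\phi$ obeys the norm bound, and obeys the inner-product bound w.o.p. over $\phi'$. The mean $\bar\phi$ then satisfies $\langle\phi,\bar\phi\rangle=\rho+O(\varepsilon)$ and $\|\bar\phi\|^2=\rho+O(\varepsilon)$.

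Put $e=\bar\phi/\|\bar\phi\|$ if $\rho>0$, and $e=0$ otherwise. Let $\psi=\phi-\langle\phi,e\rangle e$. Then $\|\psi\|^2=1-\rho+O(\varepsilon)$, and $\langle\psi,\psi'\rangle=O(\varepsilon)$ w.o.p.

Condition on $\langle g,e\rangle$, whose magnitude is at most $\sqrt{2D\log m}$ except with probability $2m^{-D}$. The variable $\zeta_\phi=\langle g,\psi\rangle/\|\psi\|$ remains standard Gaussian. The event $|\langle g,\phi\rangle|\le\tau$ says that $\zeta_\phi$ lies in an interval $I_\phi\subset[-T,T]$ of length at least $\tau$, where $1\le T=O_{\rho,D}(\sqrt{\log m})$. Its probability is therefore $\pi_\phi\ge2m^{-C(\rho,D)}\tau$. Define
$$Y_\phi=\mathbf 1\{\zeta_\phi\in I_\phi\}/\pi_\phi,\qquad Z=\mathbb E_{\phi\sim\nu}Y_\phi.$$
It suffices to show that $Z\ge1/2$.

*Bounding a central moment.* Fix an integer $k$ and draw $\phi_1,\dots,\phi_{2k}$ independently. Write the correlation matrix of the $\zeta_{\phi_i}$ as $I+E$. Then
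$$F(E):=\mathbb E_g\prod_{i=1}^{2k}(Y_{\phi_i}-1)=\sum_{S\subseteq[2k]}(-1)^{|S|}\,\mathbb E_\zeta\frac{\exp\big(\frac12\zeta_S^\top(I-(I+E_S)^{-1})\zeta_S\big)}{\sqrt{\det(I+E_S)}}.$$
On the right, the $\zeta_i$ are independent standard Gaussians conditioned on $I_{\phi_i}$, and $E_S$ is a principal submatrix.

Keep the intervals fixed and regard the off-diagonal entries of the symmetric matrix $E$ as complex variables. On the polydisc $|E_{ij}|\le1/(4kT^2)$, the formula shows that $F$ is holomorphic and $O_k(1)$.

If row $i$ of a real $E$ vanishes, then $Y_{\phi_i}-1$ is centered and independent of the other factors, so $F(E)=0$. Every monomial in the Taylor series of $F$ must therefore involve all $2k$ indices, and has degree at least $k$. The Schwarz lemma, applied to $\lambda\mapsto F(\lambda E)$, gives
$$|F(E)|=O_k\big((T^2\max_{ij}|E_{ij}|)^k\big).$$

W.o.p. $\max_{ij}|E_{ij}|=O(\varepsilon)$. The other tuples contribute negligibly, because $Y_\phi$ is polynomially bounded. Hence $\mathbb E_g(Z-1)^{2k}=O_k((\varepsilon T^2)^k)$. Since $\varepsilon\le m^{-1/(4K)}$, a large constant $k$ and Markov's inequality prove the claim.

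*Several neurons.* Order $V=\{v_1,\dots,v_r\}$ by layer, and let $\Omega_j=\{x:|z_{v_i}(x)|\le\tau\text{ for }i\le j\}$. Neither $\Omega_j$ nor the feature map $\phi$ entering $v_{j+1}$ depends on the row $g_{v_{j+1}}$.

If $\Omega_j$ has inverse-polynomial measure, conditioning the inputs on it increases failure probabilities by only a polynomial factor. By Lemma 3(a), the law of $\phi(x)$ given $x\in\Omega_j$ thus satisfies the claim's hypothesis, outside a negligible set of weights. The claim shows that $\Omega_{j+1}$ keeps an $m^{-C(\rho,D)}\tau$ fraction of $\Omega_j$.

Iterate at most four times, take $D=4K+1$, and apply a union bound over the $O(h^4)$ sets $V$. The resulting exponent $C_0$ does not depend on $a$. ∎

### C.2 Properties of the Pools

**Lemma 4.** *There are an inverse polynomial $\tau$ and a constant $C_3$ such that the following hold with probability $1-O(1/m)$ over the teacher and the pools.*

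- **(P1)** *At most $r$ neurons switch in any cluster of $\mathcal P_r$.*
- **(P2)** *For every set of $r$ neurons, at least two clusters of $\mathcal P_r$ realize all $2^r$ of their joint states.*
- **(P3)** *In every layer, each pool point has at least two active neurons, and points from different clusters have different active sets.*
- **(P4)** *Patterns $P,P'$ in the same cluster satisfy $\langle\nabla z_v^P,\nabla z_v^{P'}\rangle\ge1/2$ for all $v$.*
- **(P5)** *The magnitudes of all weights, the singular values of $A_2,\dots,A_L$, the norms of pool points, and the magnitudes of their pre-activations lie in $[m^{-C_3},m^{C_3}]$.*
- **(P6)** *For patterns $P,P'$ of pool points, neurons $v,v'$, and units $u,u'$ in a common earlier layer, each of*
$$\partial_v(f^\circ)^P,\qquad\partial_uz_v^P,\qquad\partial_uz_v^P\,\partial_{u'}z_{v'}^{P'}-\partial_{u'}z_v^P\,\partial_uz_{v'}^{P'}$$
*either vanishes identically as a polynomial in the weights or has magnitude at least $m^{-C_3}$.*

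*Proof.* W.o.p. the weights and all Gaussian vectors in the pools are polynomially bounded. So there is a polynomial $\Lambda\ge1$, independent of $\tau$, such that every $z_v$ changes by at most $\Lambda\tau$ along each segment from a center $x$ to $x+\tau\xi_i$. Call $v$ *near* if $|z_v(x)|\le\Lambda\tau$. Only near neurons can change state on these segments. Dividing by $\sqrt{1+\tau^2}$ does not affect states.

(P1) By Lemma 3(b), some cluster of $\mathcal P_r$ has $r+1$ near neurons with probability at most
$$2m^{C_0+1}\tau^{-r}(2Lh\Lambda\tau)^{r+1}$$
plus a negligible term. This is $\tau$ times a polynomial independent of $\tau$. Fix $\tau$ to make it at most $1/m$.

(P2) Fix $V$ with $|V|=r$. On the event of Lemma 1, the expected number of centers with $|z_v|\le\tau$ on $V$ is at least $m$. W.o.p. there are at least two. Condition on the teacher and the centers. At such a center the near set is exactly $V$. Let $P$ be its pattern, and prescribe signs $\chi_v$ for $v\in V$.

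By Lemma 3(c), a Gaussian $\xi$ satisfies $\chi_v\langle\nabla z_v^P,\xi\rangle\ge3$ for all $v\in V$ with probability bounded below by a constant. W.o.p., changing gates within $V$ alters each of these inner products by at most $1$. Integrating along the segment gives $\chi_vz_v(x+\tau\xi)\ge-\tau+2\tau>0$. The $m$ points of the cluster thus realize every state w.o.p.

(P3) Consider two centers. By Lemma 3(a), each neuron in a layer is active at the first and inactive at the second with conditional probability bounded below, independently across the layer. W.o.p. at least ten neurons do this. Passing from a center to one of its points changes at most four states, so at least two such neurons remain.

(P4) This follows from Lemma 3(c) at the center.

(P5) Use Gaussian density and tail bounds, [Ede88], Lemma 3(b), and a union bound.

(P6) The patterns depend on the weights, so we first decouple them. Write the teacher as $\sqrt{1-\delta^2}\,\theta'+\delta\theta''$, where $\theta',\theta''$ are independent copies. Apply (P5) to $\theta'$ and choose a small enough inverse polynomial $\delta$. With probability $1-O(1/m)$, the teacher and $\theta'$ have the same patterns at all pool points.

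Given $\theta'$ and the pools, the patterns of $\theta'$ define polynomially many fixed polynomials of the listed forms. They have integer coefficients and degree at most $2L+2$. In the standardized entries of $\theta''$, each nonzero one has a top-degree coefficient of magnitude at least $(\delta/\sqrt{m+h})^{2L+2}$. By the Hermite expansion, its $L^2$ norm is at least this large. Apply [CW01] and a union bound, enlarging $C_3$ as needed. ∎

### C.3 Proof of Theorem 1

By Markov's inequality, for a $1-o(1)$ fraction of teachers, (P1)–(P6) hold with conditional probability $1-o(1)$. Fix such a teacher and pools with these properties.

We now use canonical scaling. By (P5), all rescaling factors and their inverses are polynomially bounded, so the quantitative bounds persist with different exponents. Choose $t\le1$ so that a coordinate step of length $t$ changes each pre-activation at a pool point by less than half its magnitude. Forward differences of $f^\circ$ then equal its gradients exactly.

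**Exact answers.** First suppose $g=f^\circ$ and equality tests are exact. By (P3), every layer has an active neuron. Thus $\partial_vf^\circ$, and $\partial_uz_v$ for $u$ in an earlier layer than $v$, are nonempty sums of distinct path monomials. By (P6), their values are nonzero. In particular, changing the state of one neuron always changes the gradient.

In Step 2, (P1) and (2) show that $N$ is a nonzero multiple of $\nabla z_v$ for the unique switching neuron $v$.

In Step 3, a cluster that is used has exactly one switching neuron $v$ outside $U$, by (P1). This neuron lies beyond layer $\ell$. The factor $\partial_vf^\circ$ involves only gates after $v$, so it is constant on the cluster. By (P4), the sign choice in Step 3b gives all four differences the same factor $\beta=\pm\partial_vf^\circ$. Applying (2) twice, with $P$ a pattern in $G_\emptyset$, yields
$$N^\emptyset=\beta\nabla z_v^P,\qquad\kappa_w=\beta\,\partial_wz_v^P.\tag{8}$$

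We next show that the repeated fingerprints are exactly those of layer $\ell+1$, treating Step 2 as $\ell=0$. Let $\gamma=\partial z_v^P/\partial z_{\ell+1}$. The fingerprint is
$$\frac{\gamma^\top A_{\ell+1}e_2}{\gamma^\top A_{\ell+1}e_1}.$$
The entries of $\gamma$ are polynomials that do not involve $A_{\ell+1}$. The support of $\gamma$ is $\{v\}$ if $v$ lies in layer $\ell+1$. Otherwise it is the active set of that layer. Two fingerprints agree exactly when
$$\sum_{i,j}(\gamma_i\gamma'_j-\gamma_j\gamma'_i)(A_{\ell+1})_{i1}(A_{\ell+1})_{j2}=0.$$

By (P6), this happens only if the polynomial vanishes identically. That forces $\gamma_i\gamma'_j=\gamma_j\gamma'_i$ for all $i,j$, so $\gamma$ and $\gamma'$ have the same support. For different clusters, (P3) leaves one possibility: both fingerprints come from the same neuron of layer $\ell+1$. Conversely, such a neuron has a constant fingerprint, and (P2) supplies two clusters for it with every required $U$. Sorting gives the canonical order.

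For a kept cluster, (8) gives $\kappa_{u_1}=\beta s_v$. Steps 2 and 3c therefore return the correct normalized rows. In Step 3d,
$$k_v=\partial_{u_0}\tilde z_v^P=\sum_w(\tilde A_{\ell+1})_{vw}\mathbf 1\{z_w>0\}s_w,$$
because the first column of $A_\ell$ is $s_\ell$. By (3), this is equation (4). Its solution is unique because $\tilde A_{\ell+1}$ is invertible.

Step 4 has the clusters it needs by (P1) and (P2). Equation (5) follows from the chain rule and (3). Its coefficient matrix $\frac12\tilde A_L^\top\operatorname{diag}(c)$ is invertible by (P5). Thus $\hat\theta=\theta^\circ$.

**Perturbed answers.** Suppose every answer has error at most $\alpha$. Each gradient then has error at most $2\sqrt m\,\alpha/t$. In the exact run, (P4)–(P6) give inverse-polynomial lower bounds on:

- every denominator and every quantity whose sign is tested;
- every nonzero difference tested for equality or used in sorting;
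- the least singular values of the systems (4) and (5).

All computed quantities are also polynomially bounded. Choose $\omega$ below half the lower bound on the nonzero differences. Each layer's computation then amplifies the current error by at most a polynomial factor, and makes the same discrete decisions while that error is small enough. The number of layers is constant. So there is a constant $C_4$ such that, for $\alpha\le m^{-C_4}$, all decisions agree with the exact run and
$$\|\hat\theta-\theta^\circ\|\le m^{C_4}\alpha.\tag{9}$$

**Average error.** There are $Q=\mathrm{poly}(m)$ queries. Each has marginal law $\mathcal N(0,I)$ or $\mathcal N(te_j,I)$, whose density relative to $\mathcal N(0,I)$ has $L^2$ norm at most $2$. By Cauchy–Schwarz, the expected truncated error at each query is at most $2\sqrt\eta$. By Markov's inequality, with probability $1-1/m$ all errors are at most $2mQ\sqrt\eta$, provided this is less than $1$. Now apply (9), with $C_1$ large enough. ∎

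### C.4 Proof of Lemma 2

We differentiate the extraction algorithm. Fix a teacher as in Appendix C.3 and a unit vector $\Delta\in\mathbb R^p$. For pools satisfying (P1)–(P6), run Steps 1–4 on $g=f(\theta^\circ+\lambda\Delta,\cdot)$.

For small enough $\lambda>0$, the patterns at all queries and all discrete decisions are unchanged. Identities (2) and (8) hold for any weights with these patterns and the same first columns. The output is therefore exactly $\theta^\circ+\lambda\Delta$. Dividing (9) by $\lambda$ and letting $\lambda\to0$ gives
$$\max_{\text{queries }x}|\nabla_\theta f(\theta^\circ,x)^\top\Delta|\ge m^{-C_4}.$$

This holds with probability at least $1/2$ over the pools. Hence one of the $Q$ queries falls in $\{x:|\nabla_\theta f(\theta^\circ,x)^\top\Delta|\ge m^{-C_4}\}$ with probability at least $1/(2Q)$. By the density bound above, this set has standard Gaussian measure at least $1/(16Q^2)$. Therefore
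$$\mathbb E_x(\nabla_\theta f(\theta^\circ,x)^\top\Delta)^2\ge m^{-2C_4}/(16Q^2)$$
for every unit vector $\Delta$. ∎

### C.5 Proof of Theorem 2

**Local convergence.** Let $\mathcal G$ be the set of inputs with $\|x\|\le2\sqrt m$ whose canonical pre-activations all have magnitude at least $2\mu$. By Lemma 3(b), (P5), and Markov's inequality, with probability $1-o(1)$ its complement has measure at most $\mathrm{poly}(m)\mu$.

Since $\|\nabla_\theta f(\theta^\circ,x)\|\le\mathrm{poly}(m)\|x\|$, we can fix an inverse polynomial $\mu$ for which restricting the expectation in Lemma 2 to $\mathcal G$ loses at most half of its lower bound. Choose $n'=\mathrm{poly}(m)$ large enough. Entrywise Hoeffding bounds give, with probability $1-o(1)$,
$$\frac1{n'}\sum_{i\le n',\,x_i\in\mathcal G}\nabla_\theta f(\theta^\circ,x_i)\nabla_\theta f(\theta^\circ,x_i)^\top\succeq\tfrac14m^{-C_2}I_p.\tag{10}$$

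Take a ball of inverse-polynomial radius around $\theta^\circ$, in the free weights, on which pre-activations move by at most $\mu/4$ for $\|x\|\le2\sqrt m$. If $\hat\theta$ lies in this ball, then $I$ contains every index in (10), and the patterns of the samples in $I$ are constant on the ball.

The residuals are therefore polynomials in $\theta$ on the ball, with polynomially bounded second derivatives, and they vanish at $\theta^\circ$. After shrinking the ball by a polynomial factor, (10) bounds the least singular value of their Jacobian below by an inverse polynomial throughout. Taylor's theorem now shows that (6) satisfies
$$\|\theta_{j+1}-\theta^\circ\|\le m^{C_5}\|\theta_j-\theta^\circ\|^2$$
for a constant $C_5$. Thus there is an inverse polynomial $r_0$ such that $O(\log b)$ steps reach error $2^{-b}$ from any $\hat\theta$ within $r_0$ of $\theta^\circ$. None of these constants depends on $n$ or $\theta^*$.

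**Every allowed original is a good oracle.** The loss $\min\{|f(\theta,x)-f^\circ(x)|,1\}$ is bounded and is 1-Lipschitz in the prediction. Apply symmetrization, contraction, [GRS18], and McDiarmid's inequality, with a union bound over depths at most $m$. W.o.p., simultaneously for all such networks that satisfy (7) and interpolate $\mathcal D_r$,
$$\eta=O\big(m^{1-C}+\sqrt{m/n}\big).$$

Choose $C$ so that $n'\le m^C$, $\eta\le m^{-2C_1}$, and $\sqrt p\,m^{C_1}\sqrt\eta\le r_0$. By Theorem 1, each run of Steps 1–4 succeeds with probability at least $3/4$. Except with probability $2^{-b}$, the coordinatewise median of $O(b)$ runs has the correct signs $s_\ell$ and lies within $r_0$ of $\theta^\circ$. This proves (ii).

**Minimality.** Condition on the retained inputs. Let $\mathcal Y\subset\mathbb R^n$ be the set of label vectors of networks with $R<p$. There are countably many architectures and choices of weights fixed in $\{0,\pm1\}$. So $\mathcal Y$ is contained in a countable union of locally Lipschitz images of $\mathbb R^{p-1}$. Its projection onto any $p$ coordinates has Lebesgue measure zero.

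For any $p$ samples, consider the open set of teacher weights at which their pre-activations are nonzero and their label map has Jacobian rank $p$. On this set the label map is a submersion, so the preimage of a null set is null. The teacher has a density. Hence, almost surely, its label vector is outside $\mathcal Y$ whenever it belongs to one of these open sets.

By (10), it belongs to one of them, since rescaling and permuting neurons preserves the rank. Every interpolator therefore has $R\ge p$, while $R(\theta^\circ)\le p$. Finally, a network with $L$ hidden layers of width below $h$ has $R<p$ after one incoming weight of each nonzero neuron is normalized. It cannot interpolate $\mathcal D_r$. This proves (i). ∎

### C.6 Proof of Theorem 3

W.o.p., $\|x_i\|^2/m\in[1/2,2]$ for all $i$, and the Gram matrix $H$ of the normalized inputs has off-diagonal entries of magnitude at most $m^{-1/4}$. Fix an even integer $k>4K'+4$. The entrywise power $H^{\odot k}$ then satisfies $H^{\odot k}\succeq I/2$, by diagonal dominance.

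Let $X$ have rows $x_i^\top$, and let $w\sim\mathcal N(0,I/m)$. Put $S=\operatorname{diag}(\|x_i\|/\sqrt m)$, and let $\hat\sigma_j$ be the normalized Hermite coefficients of $\sigma$. Then
$$\mathbb E_w[\sigma(Xw)\sigma(Xw)^\top]=S\Big(\sum_{j\ge0}\hat\sigma_j^2H^{\odot j}\Big)S\succeq\tfrac14\hat\sigma_k^2I.$$
Here every term is positive semidefinite, and $\hat\sigma_k\ne0$ because $k$ is even.

Draw $M=mn^2$ independent copies of $w$ as the rows of $W$, and put $\Phi=\sigma(XW^\top)$. The expected squared Frobenius distance of $\Phi\Phi^\top/M$ from its mean is $O(1/m)$. With probability $1-o(1)$, we therefore have $\Phi\Phi^\top\succeq M\hat\sigma_k^2I/8$ and $\|W\|_F\le2\sqrt M$. The output weights $\Phi^\top(\Phi\Phi^\top)^{-1}y$ interpolate $y$ and have norm $O_{K'}(\|y\|/\sqrt M)$. Thus $B=O_{K'}(\|y\|)$.

For teacher labels, $\mathbb E\|y\|^2=n$, so $\|y\|\le\sqrt{n\log m}$ with probability $1-o(1)$. The constructed network then has $B\le\sqrt n\log m$. Passing it to the assumed unlearning algorithm, with an empty forget set, recovers $\theta^\circ$ from $\mathcal D_r$ alone. ∎

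### C.7 Proof of Corollary 1

Apply Theorem 3 to all inputs of $\mathcal D$, with targets $y-f^\circ(x)$. These targets vanish on $\mathcal D_r$ and are polynomially bounded on $\mathcal D_f$. We obtain a two-layer network $q$ of norm at most $\mathrm{poly}(m)\sqrt{|\mathcal D_f|}$, where the exponent does not depend on $K'$.

Rescale its first layer to unit Frobenius norm. Extend it to $L$ hidden layers by carrying the pair $(\sigma(q),\sigma(-q))$ forward, and place it in parallel with the teacher. The sum interpolates $\mathcal D$ and has norm at most $\mathrm{poly}(m)(1+\sqrt{|\mathcal D_f|})$. For large enough $C'$, this is at most $\sqrt n/m^{C+1}$. ∎
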